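# INTERSECTION RULES FOR PARAMETER-DEPENDENT SETS UNDER SPARSE QUALIFICATION CONDITIONS

Claude

*Autonomous unpublished manuscript*

We study the intersection rule for extended normals to finitely many closed parameter-dependent sets in Asplund spaces. The compactness and qualification conditions of Mordukhovich and Wang keep normals to the sets uniformly far from being opposite. We measure this property separately at each distance $r$ from the sets by a *profile* $\alpha(r)$. The rule is shown to hold when merely the *upper* limit of $\alpha$ at zero is positive, uniformly in the parameter, provided that $\alpha$ is positive and $1/\alpha$ is integrable near zero. The proviso is unnecessary in finite dimensions and for weakly sequentially closed sets in reflexive spaces. The results apply to systems that are neither subtransversal nor asymptotically regular, and they relax both of these conditions. For a suitable equivalent norm on any Asplund space of dimension at least two, our conditions describe exactly which lower semicontinuous minorants of the profile, with values in $[0,1/12]$, guarantee the rule.

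*Keywords:* Variational analysis; Generalized differentiation; Moving sets; Intersection rule; Qualification conditions; Transversality

*Mathematics Subject Classification 2020:* Primary: 49J52, 49J53; Secondary: 90C31

## 1 Introduction

Much of generalized differential calculus can be derived from an estimate for normals to set intersections; see the books [11, 14]. For sets $\Omega_{j,t}$ moving with a parameter $t$, the estimate involves the *extended normal cone* and reads

$$\overline N(\bar x;\Omega_{1,\bar t}\cap\dots\cap\Omega_{n,\bar t})\subset \overline N(\bar x;\Omega_{1,\bar t})+\dots+\overline N(\bar x;\Omega_{n,\bar t}).\tag{1.1}$$

Mordukhovich and Wang [12, Theorem 4.2] proved (1.1) for two families in a finite product of Asplund spaces and based their extended calculus on it. They assume a limiting qualification condition and two partial normal compactness conditions.

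For fixed sets, two weaker hypotheses are known. The first is the *metric inequality*, or *subtransversality*,

$$\operatorname{dist}(u;\Omega_1\cap\dots\cap\Omega_n)\le\kappa\max_j\operatorname{dist}(u;\Omega_j)\quad\text{for all }u\text{ near }\bar x;\tag{1.2}$$

see [6, 7, 13] and the recent paper [17]. Dual conditions such as alliedness [14] and intrinsic transversality [4, 8] give the intersection rule by way of (1.2). The second is the *asymptotic regularity* of Mehlitz [10, Theorem 5.7] in finite dimensions: every limit of sums of normals at nearby points must belong to the sum of the limiting normal cones. All these hypotheses restrict the behavior of the sets at *every* small distance from them.

We show that a uniform estimate is needed only along *one sequence of distances*, which may be arbitrarily sparse and may change with the parameter. Roughly speaking, the profile $\alpha(r)$ is the least length of a convex combination of unit normals pointing from the sets toward a common point at distance $r$. The assumptions of [12], like intrinsic transversality, give $\liminf_{r\downarrow0}\alpha(r)>0$. Theorem 4.1 proves (1.1) for closed sets in Asplund spaces under the conditions

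$$\limsup_{r\downarrow0}\alpha(r)>0,\qquad \alpha>0\ \text{ on some }(0,\delta),\qquad\int_0^\delta\frac{dr}{\alpha(r)}<\infty.\tag{1.3}$$

Only the first condition has to be uniform in the parameter, and in finite dimensions it suffices alone. The same theorem contains the rule under (1.2), while Theorem 4.4 contains the rule under asymptotic regularity. Example 5.2 is covered by our results and by neither earlier condition. Theorem 5.3 shows that, after an equivalent renorming, these conditions are exact among lower semicontinuous bounds on the profile with values in $[0,1/12]$. Note that (1.3) goes beyond (1.2) only when the profile oscillates, since a positive limit of $\alpha$ at zero implies (1.2).

Several ingredients are known. Normals aligned with segments between the sets come from [4, 8]. Integrability of a reciprocal slope is familiar from Łojasiewicz inequalities and nonlinear error bounds [1, 2], and our decoupling property is a variant of those in [5, 9]. We also use exact penalization [3] and the relaxation of constraints by a tolerance, as in [15]. The contribution here is to exploit the free choice of the tolerance in the intersection rule and to find the resulting thresholds.

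Section 2 collects definitions and tools. Section 3 proves a fuzzy intersection rule at prescribed distances. Section 4 contains the main results for moving sets, and Section 5 deals with their sharpness.

Throughout, $X$ is an Asplund space and $\mathcal T$ is a metric space. Open and closed balls are denoted by $B(x,\rho)$ and $\overline B(x,\rho)$, and $s_+:=\max\{s,0\}$. Powers of $X$ carry the maximum norm, so their duals carry the sum norm.

## 2 Basic Definitions and Preliminaries

The *Fréchet normal cone* $\widehat N(x;\Omega)$ at $x\in\Omega$ consists of all $x^*\in X^*$ with $\langle x^*,z-x\rangle\le o(\|z-x\|)$ for $z\in\Omega$. It is empty if $x\notin\Omega$. The *Fréchet subdifferential* $\widehat\partial f(x)$ consists of all $x^*$ with $\langle x^*,z-x\rangle\le f(z)-f(x)+o(\|z-x\|)$.

For a family of closed sets $\{\Omega_t\}_{t\in\mathcal T}$, the *extended normal cone* $\overline N(\bar x;\Omega_{\bar t})$ is the set of weak\* limits of sequences

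$$x_k^*\in\widehat N(x_k;\Omega_{t_k})\quad\text{with}\quad t_k\to\bar t,\quad x_k\to\bar x .$$

In Asplund spaces this agrees with the definition through $\varepsilon$-normals; see [12, Section 2]. For a constant family it is the limiting normal cone $N(\bar x;\Omega)$.

We consider closed sets $\Omega_{j,t}\subset X$, $j=1,\dots,n$, and write $S_t:=\bigcap_j\Omega_{j,t}$. Sets that are closed only in a common neighborhood of $\bar x$ are covered by intersecting them with a closed ball.

Let us state the assumptions of [12, Theorem 4.2]. There $n=2$, $X=X_1\times\dots\times X_p$, and $\mathcal I_1\cup\mathcal I_2=\{1,\dots,p\}$. After relabeling the families if necessary, all sequences

$$t_k\to\bar t,\qquad y_{j,k}\to\bar x,\qquad y_{j,k}^*\in\widehat N(y_{j,k};\Omega_{j,t_k}),\quad j=1,2,\tag{2.1}$$

must satisfy the following implications.

**(H1)** If $y^*_{1,k}\xrightarrow{w^*}0$ and the components of $y^*_{1,k}$ outside $\mathcal I_1$ tend to zero in norm, then $\|y^*_{1,k}\|\to0$.

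**(H2)** If $y^*_{2,k}\xrightarrow{w^*}0$, then the components of $y^*_{2,k}$ in $\mathcal I_2$ tend to zero in norm.

**(H3)** If $y^*_{j,k}\xrightarrow{w^*}y_j^*$ and $\|y^*_{1,k}+y^*_{2,k}\|\to0$, then $y_1^*=y_2^*=0$.

These are, in order, partial extended sequential normal compactness, its strong version, and the extended limiting qualification condition.

We use the weak\* sequential compactness of balls in duals of Asplund spaces, the fact that finite products of Asplund spaces are Asplund, and two standard results [11, Theorems 2.26 and 2.33].

**Ekeland's principle.** *Let $f$ be lower semicontinuous (l.s.c.) and bounded below on a complete metric space, and let $f(c)\le\inf f+\eta\rho$ with $\eta,\rho>0$. Then there is $v$ with $d(v,c)\le\rho$ and $f(v)\le f(c)$ that minimizes $f+\eta\,d(\cdot,v)$.*

**Fabian's fuzzy sum rule.** *Let $v$ be a local minimizer of $f_1+f_2$ on an Asplund space, where $f_1$ is Lipschitz around $v$ and $f_2$ is l.s.c. and finite at $v$. Then for every $\gamma>0$ there are $v_i\in B(v,\gamma)$ and $v_i^*\in\widehat\partial f_i(v_i)$ with $\|v_1^*+v_2^*\|<\gamma$.*

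The next definitions concern one value of the parameter, which we omit. Let $\Omega_1,\dots,\Omega_n$ be closed sets with intersection $S\ne\emptyset$, and put

$$D(u):=\max_j\operatorname{dist}(u;\Omega_j),\qquad S^r:=\{u\in X\mid D(u)\le r\}\quad(r\ge0).$$

The function $D$ is 1-Lipschitz, and $S^0=S$.

**Definition 2.1 (normal frames and transversality profile).** Let $u\notin S$ and $0<\varepsilon<1$. An *$\varepsilon$-frame at $u$* is a collection of normals $y_j^*\in\widehat N(y_j;\Omega_j)$, $j=1,\dots,n$, not all zero, such that

$$\|u-y_j\|\le\operatorname{dist}(u;\Omega_j)+\varepsilon D(u),\qquad\sum_j\langle y_j^*,u-y_j\rangle\ge(1-\varepsilon)D(u)\sum_j\|y_j^*\|.\tag{2.2}$$

It is *normalized* if $\sum_j\|y_j^*\|=1$. With the convention $\inf\emptyset=1$, set

$$\theta(u):=\sup_{0<\varepsilon<1}\ \inf\Big\{\Big\|\sum_jy_j^*\Big\|\ \Big|\ (y_j^*)\text{ is a normalized }\varepsilon\text{-frame at }u\Big\}.$$

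The *profile* of the system on an open set $U$ is

$$\alpha_U(r):=\sup_{0<\gamma<r}\ \inf\{\theta(u)\mid u\in U,\ |D(u)-r|<\gamma\},\qquad r>0 .$$

By construction $\alpha_U$ is l.s.c. with values in $[0,1]$. We say that an l.s.c. function $a\ge0$ satisfies the *Dini condition* if, for some $\delta>0$,

$$a>0\ \text{ on }(0,\delta)\qquad\text{and}\qquad\int_0^\delta\frac{dr}{a(r)}<\infty .$$

**Definition 2.2 (regular levels and decoupling).**

(i) A level $r\ge0$ is *$\kappa$-regular in $U$* if every point of $S^r\cap U$ has a neighborhood on which $\operatorname{dist}(\cdot\,;S^r)\le\kappa(D-r)_+$.

(ii) The system has the *decoupling property* at $x\in S$ if, for every $x^*\in X^*$ and all sufficiently small $\rho>0$,

$$\inf_{r>0}\ \sup_{u\in S^r\cap\overline B(x,\rho)}\langle x^*,u\rangle\ \le\sup_{z\in S\cap\overline B(x,2\rho)}\langle x^*,z\rangle.\tag{2.3}$$

Thus (1.2) says that the level $0$ is $\kappa$-regular in a neighborhood of $\bar x$. For moving sets we write $D_t$ and $\alpha_{t,U}$ whenever $S_t\ne\emptyset$.

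## 3 Fuzzy Intersection Rule at Prescribed Distances

In this section the sets are fixed and closed, with $S\neq\emptyset$. We begin with a variant of the usual representation of subgradients of distance functions.

**Lemma 3.1 (subgradients of the relaxed distance).** *Let $r\ge0$, $f:=(D-r)_+$, and $u^*\in\widehat\partial f(u)$. For every $\gamma>0$ there are $y_j^*\in\widehat N(y_j;\Omega_j)$ such that, with $\lambda:=\sum_j\|y_j^*\|$,*

$$\begin{gathered}\|u-y_j\|\le\operatorname{dist}(u;\Omega_j)+\gamma,\qquad\Big\|u^*-\sum_jy_j^*\Big\|\le\gamma,\\ \lambda\le1+\gamma,\qquad\sum_j\langle y_j^*,u-y_j\rangle\ge\lambda D(u)-\gamma,\end{gathered}\tag{3.1}$$

*and $\lambda\ge1-\gamma$ if $D(u)>r$. Consequently:*

(i) *If $D(u)>0$ and $u^*\ne0$, then for each $\varepsilon\in(0,1)$ the functional $u^*$ is a norm limit of sums of $\varepsilon$-frames at $u$.*

(ii) *If $D(u)>r$, then $\theta(u)\le\|u^*\|$.*

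**Proof.** Fix $\eta\in(0,1)$. Choose $\rho\in(0,\eta)$ and then $c_j\in\Omega_j$ so that

$$f(v)-\langle u^*,v-u\rangle\ge f(u)-\frac{\eta\rho}2\ \text{ on }\overline B(u,2\rho),\qquad\|u-c_j\|\le\operatorname{dist}(u;\Omega_j)+\frac{\eta\rho}2 .$$

Let $C:=\Omega_1\times\dots\times\Omega_n$ and $q(z):=(\|z\|-r)_+$ for $z\in X^n$. The convex Lipschitz function

$$\psi(v,y):=q(v-y_1,\dots,v-y_n)-\langle u^*,v-u\rangle$$

satisfies $\psi\ge f(u)-\eta\rho/2\ge\psi(u,c)-\eta\rho$ on $\overline B(u,2\rho)\times C$. Ekeland's principle gives a point $\bar z$ within $\rho$ of $(u,c)$ that locally minimizes $\psi+\eta\|\cdot-\bar z\|$ over $X\times C$.

Apply the fuzzy sum rule to this function and the indicator of $X\times C$, and then use convex subdifferential calculus. We obtain $y\in C$ within $2\rho$ of $c$, a point $(v',y')$ within $2\rho$ of $(u,c)$, normals $y_j^*\in\widehat N(y_j;\Omega_j)$, and $w^*\in\partial q(z')$ with $z':=(v'-y_j')_j$, such that

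$$\Big\|\sum_jw_j^*-u^*\Big\|+\sum_j\|y_j^*-w_j^*\|\le2\eta.\tag{3.2}$$

Since $q$ is 1-Lipschitz and nondecreasing in $\|z\|$, we have $\|w^*\|\le1$ and $\langle w^*,z'\rangle=\|w^*\|\,\|z'\|$. Also $\|w^*\|=1$ if $\|z'\|>r$. Furthermore,

$$\|u-y_j\|\le\operatorname{dist}(u;\Omega_j)+3\eta,\qquad\|z_j'-(u-y_j)\|\le6\eta,\qquad\big|\|z'\|-D(u)\big|\le5\eta .$$

Together with (3.2), these relations give (3.1) and the lower bound on $\lambda$ when $\eta$ is small.

Now let $\gamma\downarrow0$. In case (i) we have $\liminf\lambda\ge\|u^*\|>0$, and in case (ii) we have $\lambda\to1$. In both cases (3.1) eventually implies (2.2) for any fixed $\varepsilon$, which proves (i) and (ii). $\triangle$

The next lemma is a nonlinear error bound of the kind found in [1, 2]. We include the proof of the form we need.

**Lemma 3.2 (descent between levels).** *Let $U$ be open, let $0\le r<r'$, and let $h$ be continuous and integrable on $(r,r')$ with $h\alpha_U>1$ there. Suppose that $r<D(u)<r'$ and $\overline B(u,\ell)\subset U$, where $\ell:=\int_r^{D(u)}h$. Then $\operatorname{dist}(u;S^r)\le\ell$.*

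**Proof.** On the closed set $S^{D(u)}$ consider the continuous function $F(z):=\int_r^{\max\{D(z),r\}}h\ge0$. Since $F(u)=\ell$, Ekeland's principle gives $v\in S^{D(u)}\cap\overline B(u,\ell)$ minimizing $F+\|\cdot-v\|$ over $S^{D(u)}$.

Suppose that $s:=D(v)>r$, and pick $c$ with $1/h(s)<c<\alpha_U(s)$. For $z$ near $v$ with $D(z)<s$ we have $\int_{D(z)}^sh\le\|z-v\|$, and hence $s-D(z)\le c\|z-v\|$. Thus $v$ locally minimizes $D+c\|\cdot-v\|$ on $X$.

The fuzzy sum rule provides $v_k\to v$ and $v_k^*\in\widehat\partial D(v_k)$ with $\limsup\|v_k^*\|\le c$. Lemma 3.1(ii), applied at level zero, gives $\theta(v_k)\le\|v_k^*\|$. Therefore $\alpha_U(s)\le c$, a contradiction. Hence $v\in S^r$. $\triangle$

**Proposition 3.3 (sufficient conditions for regularity and decoupling).** *Let $U$ be an open neighborhood of $x\in S$.*

(i) *If $r>0$ and $\alpha_U(r)>1/\kappa$, then the level $r$ is $\kappa$-regular in $U$.*

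(ii) *The decoupling property holds at $x$ in each of the following cases:*

- *$\alpha_U$ satisfies the Dini condition;*
- *the metric inequality (1.2) holds near $x$;*
- *$X$ is reflexive and all $\Omega_j$ are weakly sequentially closed.*

**Proof.** To get (i), note that $\alpha_U>1/\kappa$ on some interval $(r,r')$ by lower semicontinuity. Lemma 3.2 with $h\equiv\kappa$ then applies to all $u\notin S^r$ close to a given point of $S^r\cap U$.

For (ii), assume first the Dini condition on $(0,\delta)$. The function $1/\alpha_U$ is finite and upper semicontinuous there, so on each compact subinterval it is a decreasing limit of continuous functions. Take a locally finite continuous partition of unity $\{\chi_k\}$ on $(0,\delta)$ with compact supports. By monotone convergence there are continuous $h_k\ge1/\alpha_U$ on these supports with $\int\chi_k(h_k-1/\alpha_U)\le2^{-k}$. Then $h:=1+\sum_k\chi_kh_k$ is continuous and integrable, and $h\alpha_U>1$.

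If $\overline B(x,2\rho)\subset U$, Lemma 3.2 with lower level $0$ shows that

$$\sup\{\operatorname{dist}(u;S)\mid u\in S^r\cap\overline B(x,\rho)\}\to0\quad\text{as }r\downarrow0 .$$

This implies (2.3). The same convergence is immediate under the metric inequality.

In the reflexive case, every sequence $u_k\in\overline B(x,\rho)$ with $D(u_k)\to0$ has a subsequence converging weakly to some $z\in\overline B(x,\rho)$. The point $z$ is a weak limit of a sequence from each $\Omega_j$, so $z\in S$. Again (2.3) follows. $\triangle$

The main result of this section says that a fuzzy decomposition of a normal can be found in *any* sufficiently low band of levels, and that a single regular level is enough to bound the multipliers.

**Theorem 3.4 (fuzzy intersection rule at prescribed levels).** *Let the decoupling property hold at $x\in S$, let $x^*\in\widehat N(x;S)$, and let $0<\varepsilon<1$. There is $r_0\in(0,\varepsilon)$ with the following properties.*

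(i) *If $x^*\ne0$ and $0<r<r'\le r_0$, then there are $u\in B(x,\varepsilon)$ with $r\le D(u)<r'$ and an $\varepsilon$-frame $(y_j^*)$ at $u$ such that $\|x^*-\sum_jy_j^*\|<\varepsilon$.*

(ii) *If some level $r\in[0,r_0]$ is $\kappa$-regular in $B(x,\varepsilon)$, then there are $y_j\in B(x,\varepsilon)$ and $y_j^*\in\widehat N(y_j;\Omega_j)$ such that*

$$\Big\|x^*-\sum_jy_j^*\Big\|<\varepsilon,\qquad\sum_j\|y_j^*\|\le\kappa(\|x^*\|+\varepsilon).$$

**Proof.** Take $\eta>0$ with $3\eta<\varepsilon$, and with $3\eta<\|x^*\|$ if $x^*\ne0$. Choose $\rho\in(0,\eta)$ so small that (2.3) holds and $\langle x^*,z-x\rangle\le\eta\rho/4$ on $S\cap\overline B(x,2\rho)$. Then there is $r_0\in(0,\eta)$ with

$$\langle x^*,u-x\rangle\le\eta\rho/2\quad\text{for all }u\in S^{r_0}\cap\overline B(x,\rho).\tag{3.3}$$

To prove (i), choose $K$ with $K(r'-r)>\|x^*\|\rho$ and put

$$F(u):=K(D(u)-r)_+-\langle x^*,u-x\rangle .$$

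We have $F(x)=0$. On $\overline B(x,\rho)$, the function $F$ is positive where $D\ge r'$, and $F\ge-\eta\rho/2$ elsewhere by (3.3). Ekeland's principle gives $v\in\overline B(x,\rho/2)$ that locally minimizes $F+\eta\|\cdot-v\|$ on $X$ and satisfies $F(v)\le0$. In particular, $D(v)<r'$. By the fuzzy sum rule there are $u\in B(x,\rho)$ with $D(u)<r'$ and

$$u^*\in\widehat\partial(D-r)_+(u)\quad\text{with}\quad\|Ku^*-x^*\|<2\eta.\tag{3.4}$$

Then $u^*\ne0$, which forces $D(u)\ge r$. It remains to apply Lemma 3.1(i) and multiply the resulting frame by $K$.

To prove (ii), apply Ekeland's principle to $-x^*$ on $S^r\cap\overline B(x,\rho)$, using (3.3). We find $v\in S^r\cap\overline B(x,\rho/2)$ that locally minimizes $\varphi:=-x^*+\eta\|\cdot-v\|$ over $S^r$. The function $\varphi$ is Lipschitz with constant $L:=\|x^*\|+\eta$, so $v$ locally minimizes $\varphi+L\operatorname{dist}(\cdot\,;S^r)$ on $X$. By regularity of the level, $v$ also locally minimizes $\varphi+K(D-r)_+$ with $K:=\kappa L$.

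The fuzzy sum rule again gives (3.4) for some $u\in B(x,\rho)$, and $D(u)\le\|u-x\|<\eta$. Apply Lemma 3.1 with $\gamma$ so small that

$$\gamma<\eta,\qquad K\gamma<\eta,\qquad K(1+\gamma)\le\kappa(\|x^*\|+\varepsilon).$$

The normals from (3.1), multiplied by $K$, have the required properties. $\triangle$

## 4 Extended Intersection Rules for Moving Sets

We return to moving sets. In the following theorem only the constant $\kappa$ is uniform. The neighborhoods, the good levels, and the Dini integrals may vary arbitrarily with the parameter and the point.

**Theorem 4.1 (intersection rule under sparse qualification conditions).** *Let $\{\Omega_{j,t}\}_{t\in\mathcal T}$, $j=1,\dots,n$, be families of closed subsets of an Asplund space $X$, let $\bar x\in S_{\bar t}$, and let $\kappa>0$. Suppose that for every $(t,x)$ near $(\bar t,\bar x)$ with $x\in S_t$ there is an open neighborhood $U$ of $x$ for which one of the following holds:*

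(a) *$\limsup_{r\downarrow0}\alpha_{t,U}(r)>1/\kappa$, and $\alpha_{t,U}$ satisfies the Dini condition.*

(b) *$\limsup_{r\downarrow0}\alpha_{t,U}(r)>1/\kappa$, the space $X$ is reflexive, and the sets $\Omega_{j,t}$ are weakly sequentially closed. The last two requirements are automatic if $\dim X<\infty$.*

(c) *The sets $\Omega_{j,t}$ have the decoupling property at $x$, and every interval $[0,\delta)$ contains a level that is $\kappa$-regular in $U$.*

*Then the intersection rule (1.1) holds. More precisely, if $x^*$ is the weak\* limit of $x_k^*\in\widehat N(x_k;S_{t_k})$ with $(t_k,x_k)\to(\bar t,\bar x)$, then*

$$x^*=\sum_jy_j^*,\qquad y_j^*\in\overline N(\bar x;\Omega_{j,\bar t}),\qquad\sum_j\|y_j^*\|\le\kappa\liminf_{k\to\infty}\|x_k^*\|.\tag{4.1}$$

**Proof.** By Proposition 3.3, each of (a) and (b) implies (c). The sequence $\{x_k^*\}$ is bounded, and after passing to a subsequence we may assume that $\|x_k^*\|$ converges to its lower limit.

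For large $k$, let $U_k$ be the neighborhood associated with $(t_k,x_k)$, and choose $\varepsilon_k\in(0,1/k)$ with $B(x_k,\varepsilon_k)\subset U_k$. By (c), there is a $\kappa$-regular level below the number $r_0$ that Theorem 3.4 assigns to these data. Part (ii) of that theorem gives $y_{j,k}\in B(x_k,\varepsilon_k)$ and $y^*_{j,k}\in\widehat N(y_{j,k};\Omega_{j,t_k})$ with

$$\Big\|x_k^*-\sum_jy_{j,k}^*\Big\|<\varepsilon_k,\qquad\sum_j\|y_{j,k}^*\|\le\kappa(\|x_k^*\|+\varepsilon_k).$$

Along a subsequence, each $y_{j,k}^*$ converges weak\* to some $y_j^*\in\overline N(\bar x;\Omega_{j,\bar t})$. Weak\* lower semicontinuity of the dual norm now yields (4.1). $\triangle$

The result of Mordukhovich and Wang and the rule under the metric inequality are special cases.

**Corollary 4.2 (earlier conditions as special cases).**

(i) *Assumptions* (H1)–(H3) *of* [12, Theorem 4.2] *imply condition* (a) *of Theorem 4.1 for some $\kappa$.*

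(ii) *If the metric inequality holds with one constant $\kappa$ near each $x\in S_t$, for $(t,x)$ close to $(\bar t,\bar x)$, then condition* (c) *holds.*

**Proof.** We claim that a sequence (2.1) whose subsequences satisfy (H1)–(H3) cannot have

$$\|y_{1,k}^*\|+\|y_{2,k}^*\|=1,\qquad\|y_{1,k}^*+y_{2,k}^*\|\to0.\tag{4.2}$$

Indeed, pass to weak\* convergent subsequences. Both limits vanish by (H3). By (H2), the $\mathcal I_2$-components of $y_{2,k}^*$ tend to zero in norm, and hence so do those of $y_{1,k}^*$. These include all components outside $\mathcal I_1$, so (H1) gives $\|y_{1,k}^*\|\to0$. This contradicts (4.2).

The claim provides $c\in(0,1)$ and $\delta>0$ such that

$$\|y_1^*+y_2^*\|\ge c(\|y_1^*\|+\|y_2^*\|)$$

for all $t\in B(\bar t,\delta)$, $y_j\in B(\bar x,\delta)$, and $y_j^*\in\widehat N(y_j;\Omega_{j,t})$. The base points of a frame at $u$ lie within $2D_t(u)$ of $u$. Therefore $\alpha_{t,U}\ge c$ on $(0,\delta/4)$ for $U:=B(\bar x,\delta/2)$, which proves (i).

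For (ii), use the level $0$ and Proposition 3.3(ii). $\triangle$

In Euclidean spaces, condition (b) can be checked by measuring angles at a sequence of distances.

**Corollary 4.3 (angle condition at a sequence of distances).** *Let $X$ be a finite-dimensional Euclidean space, let $\{\Omega_{j,t}\}$, $j=1,2$, be families of closed sets with $\bar x\in S_{\bar t}$, and let $0\le q<1$ and $\delta>0$. Suppose that for each $t$ near $\bar t$ there are arbitrarily small $r>0$ such that*

$$\langle u-y_1,u-y_2\rangle\ge-qr^2$$

*whenever $u\in\overline B(\bar x,\delta)$, $y_j\in\Omega_{j,t}$, and $\|u-y_j\|=\operatorname{dist}(u;\Omega_{j,t})=r$ for $j=1,2$. Then (1.1) holds.*

**Proof.** Put $U:=B(\bar x,\delta)$ and fix such $t$ and $r$ with $S_t\ne\emptyset$. Suppose that $\alpha:=\alpha_{t,U}(r)<1$. Passing to the limit in Definition 2.1 by compactness, we find $u\in\overline B(\bar x,\delta)$ with $D_t(u)=r$, nearest points $y_j\in\Omega_{j,t}$ to $u$, and vectors $y_j^*$ with norms $\lambda_j$ such that

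$$\lambda_1+\lambda_2=1,\qquad\sum_j\langle y_j^*,u-y_j\rangle\ge r,\qquad\|y_1^*+y_2^*\|\le\alpha .$$

Both $\lambda_j$ are positive because $\alpha<1$. Equality in the Cauchy–Schwarz inequality gives $\|u-y_j\|=r$ and $y_j^*=\lambda_j(u-y_j)/r$. Hence

$$\alpha^2\ge1-2(1+q)\lambda_1\lambda_2\ge(1-q)/2 .$$

Thus Theorem 4.1(b) applies. $\triangle$

The next theorem allows the distances to be prescribed in advance. Choose open sets $R_t\subset(0,\infty)$ with $\inf R_t=0$. A *test sequence* consists of $t_k\to\bar t$ with $S_{t_k}\neq\emptyset$, points $u_k\to\bar x$ with

$$D_{t_k}(u_k)\in R_{t_k},\qquad D_{t_k}(u_k)\to0,$$

and $\varepsilon_k$-frames $(y_{j,k}^*)$ at $u_k$ for the sets $\Omega_{j,t_k}$, where $\varepsilon_k\to0$.

**Theorem 4.4 (qualification and compactness on prescribed distances).** *Let $\{\Omega_{j,t}\}$ be families of closed subsets of an Asplund space with $\bar x\in S_{\bar t}$. Assume the decoupling property at each $x\in S_t$ for $(t,x)$ near $(\bar t,\bar x)$. Then, for any choice of the sets $R_t$, every nonzero $x^*\in\overline N(\bar x;S_{\bar t})$ is the weak\* limit of $\sum_jy_{j,k}^*$ along a test sequence. Hence (1.1) holds if, for some choice of $R_t$, one of the following is true:*

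(i) *All weak\* limits of such sums belong to $\sum_j\overline N(\bar x;\Omega_{j,\bar t})$.*

(ii) *In the product setting of Section 2 with $n=2$, implications* (H1)–(H3) *hold along test sequences.*

**Proof.** Let $x_k^*\in\widehat N(x_k;S_{t_k})$ converge weak\* to $x^*\ne0$, with $(t_k,x_k)\to(\bar t,\bar x)$. Then $x_k^*\ne0$ for large $k$. Apply Theorem 3.4(i) with $\varepsilon=1/k$ and an interval $[r,r']\subset R_{t_k}\cap(0,r_0]$. This produces the required test sequence, and the sufficiency of (i) follows.

Assume (ii). The class of test sequences is stable under taking subsequences and multiplying frames by positive numbers. Test sequences also satisfy (2.1), since $\|y_{j,k}-u_k\|\le2D_{t_k}(u_k)$. The sums $y_{1,k}^*+y_{2,k}^*$ are bounded. If their terms were unbounded, normalization would give a test sequence satisfying (4.2), which the proof of Corollary 4.2 excludes. The terms are therefore bounded, and their weak\* limits along a subsequence decompose $x^*$. $\triangle$

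Decoupling is automatic in finite dimensions. For fixed sets, part (i) thus contains the intersection rule of [10], which imposes the corresponding requirement on all sequences of nearby normals.

## 5 Sharpness of the Qualification Conditions

All the examples in this section consist of two fixed sets. Let $X=Z\times\mathbb R$ with the norm $\|(p,h)\|=\|p\|+|h|$. Given a $\frac12$-Lipschitz function $g\colon Z\to[0,\infty)$ with $g(0)=0$, put

$$\Omega_1:=\operatorname{epi}g,\qquad\Omega_2:=Z\times(-\infty,0],\qquad S=g^{-1}(0)\times\{0\}.\tag{5.1}$$

The nonzero Fréchet normals to $\Omega_1$ are the functionals $\lambda(\xi,-1)$ at points $(p,g(p))$, where $\lambda>0$ and $\xi\in\widehat\partial g(p)$. Those to $\Omega_2$ are $(0,\lambda)$ at points of height zero. In both cases the dual norm equals $\lambda$. Weak\* null sequences of normals are therefore norm null, so both sets satisfy the compactness assumptions of [12].

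**Lemma 5.1 (profile of an epigraph and a half-space).** *Let $b\colon(0,\delta)\to[0,1]$ be l.s.c. Suppose that $\|\xi\|\ge b(g(p))$ whenever $\xi\in\widehat\partial g(p)$ and $0<g(p)<\delta$. Then the system (5.1) satisfies $\alpha_X(r)\ge b(2r)/3$ for $0<r<\delta/2$.*

**Proof.** Let $u=(p,h)$ with $0<D(u)<\delta/2$. For $y_1=(p',h')\in\Omega_1$ we have

$$\|u-y_1\|\ge\tfrac12\|p-p'\|+g(p)-h.\tag{5.2}$$

Hence the distances from $u$ to the two sets are $d_1=(g(p)-h)_+$ and $d_2=h_+$. For a normalized $\varepsilon$-frame with norms $\lambda_1,\lambda_2$, conditions (2.2) give

$$\lambda_1d_1+\lambda_2d_2\ge(1-2\varepsilon)D(u).$$

If $d_1\ne d_2$, the weight of the smaller distance tends to zero with $\varepsilon$, and so $\theta(u)=1$.

If $d_1=d_2$, then $g(p)=2D(u)$, and (5.2) gives $\|p-p'\|\le2\varepsilon D(u)$ for the base point $y_1$. When $\lambda_1<1/3$, the last coordinate shows that $\|y_1^*+y_2^*\|>1/3$. Otherwise $y_1^*=\lambda_1(\xi,-1)$, and for small $\varepsilon$

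$$\|y_1^*+y_2^*\|\ge\lambda_1\|\xi\|\ge b(g(p'))/3 .$$

Lower semicontinuity of $b$ gives first $\theta(u)\ge b(2D(u))/3$ and then the assertion. $\triangle$

**Example 5.2 (beyond subtransversality and asymptotic regularity).** Let $Z=\mathbb R$, $c\in\{\frac12,2\}$, and $s_k:=4^{-k}$ for $k\ge2$. Put $g=0$ on $(-\infty,0]$ and $g=\frac1{16}$ on $[\frac14,\infty)$. On $[s_k,4s_k]$, let $g$ be piecewise affine with nodes

$$(s_k,\ s_k^2),\qquad\big(4s_k-2(16-c)s_k^2,\ cs_k^2\big),\qquad(4s_k,\ 16s_k^2).$$

The second piece has slope $\frac12$. The first has length between $s_k$ and $3s_k$, so its slope $m_k$ has the sign of $c-1$ and satisfies $|c-1|s_k/3\le|m_k|\le s_k$.

Values in $(2s_k^2,8s_k^2)$ are taken only in the interior of pieces with slope $\frac12$. Lemma 5.1 gives $\alpha_X(2s_k^2)\ge\frac16$, so Theorem 4.1(b) applies at the origin. For $c=2$ we may take $b=s_k/3$ on $[s_k^2,2s_k^2]$ and $b=\frac12$ on $(2s_k^2,16s_k^2)$. Then

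$$\int_0^{1/16}\frac{d\rho}{b(\rho)}=\sum_{k\ge2}(3s_k+28s_k^2)<\infty,$$

and Theorem 4.1(a) applies as well.

In both cases $S=(-\infty,0]\times\{0\}$. For $u=(s,0)$ with small $s>0$ we have

$$\operatorname{dist}(u;S)=s,\qquad D(u)\le16s^2 .$$

Thus the metric inequality fails along an entire ray. The normals $(m_k,-1)$ and $(0,1)$ violate (H3).

For $c=\frac12$, these normals divided by $|m_k|$ have the sum $(-1,0)$. On the other hand, every element of $N(0;\Omega_1)+N(0;\Omega_2)$ has a nonnegative first coordinate, because $m_k\to0$. Hence asymptotic regularity fails too.

The last theorem determines which lower bounds on the profile guarantee the rule. Its infinite-dimensional counterexample lets approximate common points escape along a noncompact set of directions. This mechanism is familiar from counterexamples to the strong fuzzy sum rule [16]; here it is adjusted to a prescribed profile.

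**Theorem 5.3 (exact thresholds for the intersection rule).** *Every Asplund space $X$ with $\dim X\ge2$ has an equivalent norm for which the following assertions are equivalent for each l.s.c. function $a\colon(0,\infty)\to[0,\frac1{12}]$:*

(i) *The rule (1.1) holds for all finite systems of closed moving sets and all $\bar x\in S_{\bar t}$ having an open neighborhood $U$ such that $\alpha_{t,U}\ge a$ near zero for each $t$ close to $\bar t$ with $S_t\ne\emptyset$.*

(ii) *The rule holds at the origin for every pair of fixed closed sets containing it and satisfying $\alpha_X\ge a$.*

(iii) *We have $\limsup_{r\downarrow0}a(r)>0$ and, if $\dim X=\infty$, the function $a$ satisfies the Dini condition.*

**Proof.** Write $X=\mathbb R\times Y\times\mathbb R$ with $Y$ a closed subspace of codimension two. Use the sum norm and put $Z:=\mathbb R\times Y$. Theorem 4.1 gives (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is obvious.

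Suppose that (iii) fails, and set $b(\rho):=3a(\rho/2)\le\frac14$. We construct a $\frac12$-Lipschitz function $g\ge0$ on $Z$ with three properties:

1. $g^{-1}(0)=\{0\}$.
2. $\|\xi\|\ge b(g(p))$ for all $p\neq0$ and $\xi\in\widehat\partial g(p)$.
3. The first coordinates of subgradients $\xi\in\widehat\partial g(p)$ tend to zero as $p\to0$.

This will disprove (ii). Indeed, property 2 and Lemma 5.1 give $\alpha_X\ge a$ for the pair (5.1). Property 1 gives $N(0;S)=X^*$. By property 3, all elements of $N(0;\Omega_1)+N(0;\Omega_2)$ have zero first coordinate.

*Case 1: $b(\rho)\to0$ as $\rho\downarrow0$.* Choose a continuous nondecreasing $\beta\colon[0,\infty)\to[0,\frac12]$ with

$$\beta(0)=0,\qquad\beta\ge b,\qquad\beta(\rho)\ge\min\{\sqrt\rho,\tfrac12\}.$$

Let $G$ be the inverse of $\rho\mapsto\int_0^\rho1/\beta$. It is convex and continuously differentiable, with $G'=\beta\circ G$. Every subgradient of $g(p):=G(\|p\|)$ at $p$ has norm $\beta(g(p))$. Properties 1–3 follow.

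*Case 2: $\dim X=\infty$ and $b$ fails the Dini condition.* By Riesz's lemma there are unit vectors $e_0,e_1,\ldots\in Y$ with $\operatorname{dist}(e_k;Y_{k-1})\ge\frac12$, where $Y_k:=\operatorname{span}\{e_0,\dots,e_k\}$. Let $w\colon[0,\infty)\to Y$ be affine on each interval $[2k,2k+2]$ with $w(2k)=e_k$. Then $w$ is 1-Lipschitz and $\|w\|\le1$. For $\tau\in[0,1]$,

$$\operatorname{dist}\big((1-\tau)e_k+\tau e_{k+1};Y_{k-1}\big)\ge\max\Big\{\frac\tau2,\frac{1-3\tau}2\Big\}\ge\frac18 .$$

Hence $\|w(\sigma)-w(\sigma')\|\ge\frac18$ whenever $|\sigma-\sigma'|\ge4$.

There are two ways in which the Dini condition can fail.

(A) The function $b$ has zeros $\rho_k\downarrow0$. Put $R:=\{\rho_k\}$ and $e(\rho_k):=e_k$.

(B) The function $b$ is positive on some $(0,\delta]$ and $\int_0^\delta1/b=\infty$. Put $R:=(0,\delta]$ and $e(\rho):=w\big(\int_\rho^\delta1/b\big)$. This integral is finite because $1/b$ is bounded on compact subintervals.

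In both situations $R$ is closed in $(0,\infty)$, the map $e$ is continuous on $R$, and $e$ has no cluster point as $\rho\downarrow0$. With $\omega(s):=\min\{s^2,1\}$, define

$$g(s,y):=\inf_{\rho\in R}\Big\{\rho+\tfrac14\|y-\omega(s)e(\rho)\|\Big\}.\tag{5.3}$$

Then

$$|g(s,y)-g(s',y')|\le\tfrac14|\omega(s)-\omega(s')|+\tfrac14\|y-y'\|.$$

So $g$ is $\frac12$-Lipschitz, and the first coordinate of any subgradient at $(s,y)$ is at most $|s|/2$ in absolute value. This gives property 3.

Clearly $g(0,0)=0$. If $g(s,y)=0$, then $\omega(s)e(\rho)\to y$ along some sequence $\rho\downarrow0$ in $R$. Since $e$ has no cluster point, we get $s=0$ and $y=0$. This gives property 1.

For property 2, let $\xi\in\widehat\partial g(s,y)$ with $\bar\rho:=g(s,y)>0$. Take a minimizing sequence $\sigma_i\in R$ in (5.3) converging to some $\sigma\in[0,\bar\rho]$.

If $\sigma<\bar\rho$, then $\|y-\omega(s)e(\sigma_i)\|\to4(\bar\rho-\sigma)>0$. For each small $\tau>0$, move $y$ a distance $\tau$ toward $\omega(s)e(\sigma_i)$, with $i$ large. The resulting point $y'$ satisfies $g(s,y')\le\bar\rho-\tau/4+\tau^2$. Therefore $\|\xi\|\ge\frac14\ge b(\bar\rho)$.

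If $\sigma=\bar\rho$, then $\bar\rho\in R$ and $y=\omega(s)e(\bar\rho)$. In situation (A) we have $b(\bar\rho)=0$, so property 2 is trivial. In situation (B), put $y_\rho:=\omega(s)e(\rho)$ for $0<\rho<\bar\rho$. Then $g(s,y_\rho)\le\rho$, and upper semicontinuity of $1/b$ gives

$$\|y_\rho-y\|\le\int_\rho^{\bar\rho}\frac1b\le(\bar\rho-\rho)\Big(\frac1{b(\bar\rho)}+o(1)\Big)\quad\text{as }\rho\uparrow\bar\rho .$$

The subgradient inequality gives $\bar\rho-\rho\le(\|\xi\|+o(1))\|y_\rho-y\|$. Combining the two estimates yields $\|\xi\|\ge b(\bar\rho)$. $\triangle$

The equivalence in Theorem 5.3 is claimed only for the norm constructed in its proof. The difference between finite and infinite dimensions, however, does not depend on the norm.

**Corollary 5.4 (the upper limit condition alone fails in infinite dimensions).** *In every infinite-dimensional Asplund space, with its given norm, there are two fixed closed sets with $\limsup_{r\downarrow0}\alpha_X(r)>0$ for which the intersection rule fails.*

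**Proof.** Use (5.1) and (5.3) with $R=\{\rho_k\}$, $\rho_k=1/k!$, and $e(\rho_k)=e_k$. The preceding proof shows that the rule fails. It also shows that subgradients of $g$ have norm at least $\frac14$, in the auxiliary dual norm, wherever $g>0$ and $g\notin R$.

Now measure frames in the given norm. Consider a normalized $\frac14$-frame at $u$ with $\|y_1^*+y_2^*\|\le\frac14$. Both normals have norms in $[\frac38,\frac58]$, and

$$\langle y_2^*,y_1-y_2\rangle=\sum_j\langle y_j^*,u-y_j\rangle-\langle y_1^*+y_2^*,u-y_1\rangle\in\Big[\tfrac7{16}D(u),\tfrac{25}{16}D(u)\Big].$$

Here $y_2$ has height zero and $y_1=(p,g(p))$. By equivalence of the norms, $C^{-1}D(u)\le g(p)\le CD(u)$ for a fixed constant $C$.

If $D(u)$ is within a factor two of $r_k:=\sqrt{\rho_k\rho_{k+1}}$ and $k$ is large, it follows that $\rho_{k+1}<g(p)<\rho_k$. The $Z^*$-component of $y_1^*+y_2^*$ is then bounded away from zero independently of $k$. Hence $\liminf_k\alpha_X(r_k)>0$. $\triangle$
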